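# Listwise PILAF: Sharp Limits of Gradient-Aligned Sampling for Ranked Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** PILAF (Feng et al., 2025) samples pairs of responses so that the gradient of the preference loss matches, to first order, the gradient of the KL-regularized oracle objective. Annotators, however, are often asked to rank $K>2$ responses. We ask whether lists can be sampled so as to keep this alignment, and find that the answer depends on how deep the ranking goes. If the annotator picks only the best response, an explicit policy interpolation is aligned for every $K$. If the annotator ranks the top $m$, aligned samplers exist up to a sharp threshold $m\sim\sqrt{12K/(Z^+Z^--1)}$, where $Z^\pm$ are PILAF's partition functions. Beyond it, no distribution over lists is aligned. For long full rankings we determine the smallest possible misalignment, and show that plain on-policy sampling attains it.

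## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) fits a model to preference labels, but its purpose is to maximize an oracle reward under KL regularization. The two objectives generally have different gradients. Feng et al. (2025) showed that the choice of responses to label can remove this mismatch. Their scheme, T-PILAF, mixes on-policy pairs with pairs drawn from two oppositely tilted policies. It uses only the current and reference policies, yet it aligns the two gradients to first order for every parameterization.

Their analysis concerns pairs, while many pipelines collect rankings. InstructGPT annotators ranked four to nine responses at a time (Ouyang et al., 2022), and Direct Preference Optimization (DPO) has a Plackett–Luce version for such data (Rafailov et al., 2023). Is there a PILAF for rankings?

One might expect so, because a distribution over $K$-tuples has far more freedom than a distribution over pairs. The obstacle is that the annotator changes the list. Each pick tends to remove a good response, so later picks are made from a worse pool. A sampler can offset this drift only by making the responses negatively correlated, and $K$ responses can carry only about $1/K$ of negative correlation. We determine exactly where these two effects balance.

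Our contributions are the following.

- *(Sampling scheme)* For best-of-$K$ feedback we give an aligned sampler, K-PILAF, built from the same three policies as T-PILAF (Section 3). Every aligned sampler has exactly its efficiency (Theorem 4.1).
- *(Sharp thresholds)* For every bounded reward we find the critical ranking depth, including its constant (Theorem 4.2). For full rankings with a small KL coefficient, the critical list length is $1/\mathrm{Var}(r)$ under the Plackett–Luce loss and $2/\mathrm{Var}(r)$ under the all-pairs loss of InstructGPT (Theorem 4.4).
- *(Optimal misalignment)* Past the threshold we compute how close to alignment a sampler can come. For long full rankings, no sampler improves asymptotically on on-policy sampling (Theorem 4.3).

### 1.1 Related Work

**Sampling for Preference Learning.** Tilted pair samplers were introduced by Shi et al. (2025) and Feng et al. (2025). Shi et al. (2026) study their second-order error and their behavior under misspecification. Han et al. (2026) and Kim et al. (2026) design pair distributions using the model's features. All of these works treat pairs. To our knowledge, the existence of gradient-aligned samplers for longer lists has not been studied.

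**Ranked Feedback.** Zhu et al. (2023), Mukherjee et al. (2024) and Lee et al. (2025) prove estimation and suboptimality rates for Plackett–Luce feedback. The connection between Plackett–Luce information and graph Laplacians is known (Hajek et al., 2014; Goswami, 2026). We study an inverse problem: whether some distribution over lists produces a prescribed Laplacian.

**Classical Tools.** The limit on negative correlation is the basic obstruction in finite exchangeability (Diaconis and Freedman, 1980). Our construction uses the decomposition of Hoeffding (1948), and is related in spirit to the realizability problem for pair correlations (Kuna et al., 2007). We also use the exponential-clock form of Plackett–Luce (Yellott, 1977). For independent responses, the limiting information in Theorem 4.3(ii) is that of Cox's partial likelihood (Efron, 1977). The new part of that statement is optimality among all samplers.

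## 2 Problem Setup and Motivation

Section 2.1 describes learning from ranked feedback, Section 2.2 computes the two gradients, and Section 2.3 states the design problem.

### 2.1 Aligning LMs with Ranked Feedback

**Policies.** We fix one prompt and drop it from the notation. Responses lie in a standard Borel space $\mathcal Y$. The current policy $\pi=\pi_\theta$ has implicit reward $r=r_\theta=\beta\log(\pi_\theta/\pi_{\rm ref})$, and the oracle objective is
$$J(\pi)=\mathbb E_\pi[r^\star]-\beta\,D_{\rm KL}(\pi\|\pi_{\rm ref}).$$
We assume that $r^\star$ and $r$ are bounded, that $\mathrm{Var}_\pi(r)>0$, and that $\pi$ has no atoms. The last assumption idealizes a model that never generates the same response twice (see Remark A.6). We write $\pi(f)=\mathbb E_\pi f$ and $R=\sup r-\inf r$.

Following Feng et al., let $Z^\pm=\pi(e^{\pm r})$ and $\pi^\pm=\pi e^{\pm r}/Z^\pm$. Define
$$u=Z^-e^{r}=\frac{d\pi}{d\pi^-},\qquad \zeta=Z^+Z^--1>0 .$$
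Under $\pi^-$, the function $u$ has mean $1$ and variance $\zeta$. Also $\pi(u)=1+\zeta$ and $\pi(1/u)=1$.

**Ranking Data.** A *sampler* $\mu$ is any distribution over lists $(y_1,\dots,y_K)$ of distinct responses. For a function $f$ we write $f_i=f(y_i)$. The annotator ranks the top $m$ responses, where $1\le m\le K-1$.

Under the Plackett–Luce model with reward $r$, stage $k$ picks an index $I_k$ from the set $A_k$ of indices not yet picked, with probabilities
$$q_{ki}=\frac{u_i\,\mathbb 1\{i\in A_k\}}{S_k},\qquad S_k=\sum_{j\in A_k}u_j .$$
We write $q_kf=\sum_iq_{ki}f_i$. The annotator follows this model with reward $r^\star$. The case $m=1$ is *best-of-$K$* feedback, and $m=K-1$ is a *full ranking*.

**Loss.** The listwise DPO loss is $\mathcal L(\theta)=-\mathbb E\sum_{k\le m}\log q_{k,I_k}$. The sampler is held fixed when differentiating.

### 2.2 The Two Gradients

Define the information form
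$$\mathcal I_\mu(f,g)=\mathbb E\sum_{k\le m}\mathrm{Cov}_{q_k}(f,g),\qquad \mathcal I_\mu(f)=\mathcal I_\mu(f,f).$$
Here and below, unless stated otherwise, the list is drawn from $\mu$ and ranked under $r$.

**Lemma 2.1.** *Let $\phi=\nabla_\theta r_\theta$ be bounded, and let $\delta=r^\star-r$. Then*
$$\nabla_\theta J(\pi_\theta)=\beta^{-1}\mathrm{Cov}_\pi(\phi,\delta),\qquad \nabla_\theta\mathcal L(\theta)=-\mathcal I_\mu(\phi,\delta)+T_2,$$
*where $\|T_2\|\le5m^3\|\phi\|_\infty\|\delta\|_\infty^2$.*

### 2.3 Motivation: Alignment by Sampling Alone

We call $\mu$ **aligned with constant $\lambda>0$** if
$$\mathcal I_\mu(f)=\lambda\,\mathrm{Var}_\pi(f)\quad\text{for all bounded measurable }f. \tag{1}$$
Up to an additive constant, any bounded function can serve as $\phi$ or as $\delta$. So (1) holds exactly when $\nabla\mathcal L=-\lambda\beta\nabla J$ to first order for every parameterization and oracle reward. This is the guarantee that Feng et al. (2025, Theorem 4.1) prove for $K=2$.

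To measure failure of (1), let $\lambda_-$ and $\lambda_+$ be the best constants in $\lambda_-\mathrm{Var}_\pi\le\mathcal I_\mu\le\lambda_+\mathrm{Var}_\pi$. Define the **misalignment**
$$\kappa(\mu)=\lambda_+/\lambda_-\in[1,\infty],\qquad \kappa^\star(K,m)=\inf_\mu\kappa(\mu).$$

Weighting each list in the loss has the same effect on the gradient as changing $\mu$, so our impossibility results cover such weights. With several prompts, weighting each prompt by $1/\lambda$ aligns the total gradient, as in T-PILAF.

## 3 K-PILAF: A Sampling Scheme for Best-of-$K$ Feedback

K-PILAF generates a list in two steps.

1. With probability $Z^+Z^-/(K-1+Z^+Z^-)$, draw one response from $\pi^+$. Otherwise draw two responses from $\pi$.
2. Fill the remaining places with responses from $\pi^-$, and shuffle.

All draws are independent. For $K=2$ this is T-PILAF. In a long list almost every response comes from the pessimistic policy $\pi^-$, since the annotator's choice supplies the factor $e^r$ that turns $\pi^-$ back into $\pi$.

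## 4 Theoretical Analysis

Section 4.1 determines when the gradients can be aligned, and Section 4.2 gives the consequences for the value of the learned policy. The proofs are in Appendix A.

### 4.1 Optimization Considerations

We begin with a single pick, where alignment is always possible.

**Theorem 4.1 (Best-of-$K$).** *Let $m=1$ and $K\ge2$. K-PILAF is aligned with*
$$\frac1\lambda=1+\frac{Z^+Z^-}{K-1}.$$
*Every aligned sampler has this same constant.*

The constant of T-PILAF is $1/\lambda=1+Z^+Z^-$, and $Z^+Z^-$ can be exponential in $R$. Showing $K$ responses divides that term by $K-1$.

Our main result says how many further picks can be requested.

**Theorem 4.2 (Critical ranking depth).** *Fix $\pi$ and $r$, and let*
$$m_\star(K)=\sqrt{\frac{12K}{Z^+Z^--1}} .$$
*For every $\varepsilon\in(0,1)$ and all sufficiently large $K$:*

*(i) if $m\le(1-\varepsilon)m_\star$, there is an aligned sampler with $\lambda\ge(1-\varepsilon)m$;*

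*(ii) if $m\ge(1+\varepsilon)m_\star$, no sampler is aligned.*

Part (i) gives (1) exactly, for all $f$ at once. Informally, the drift over $m$ picks creates a positive correlation $\zeta m^2/(12K^2)$ between the responses being compared. The threshold is the depth at which this reaches $1/K$.

Past the threshold, the unavoidable misalignment grows quadratically in the depth and reaches a constant for full rankings. To state the constant, let $Y\sim\pi$ and let $G$ be an independent standard Gumbel variable, so that $\mathrm{Var}(G)\approx1.645$. Let $\varrho$ be the maximal correlation (Rényi, 1959) between $Y$ and its noisy utility $r(Y)+G$:
$$1-\varrho^2=\inf_f\frac{\mathbb E\,\mathrm{Var}\big(f(Y)\mid r(Y)+G\big)}{\mathrm{Var}_\pi(f)} .$$
The infimum is over bounded $f$ with positive variance.

**Theorem 4.3 (Optimal misalignment).** *Fix $\pi$ and $r$, and let $K\to\infty$.*

*(i) If $m/\sqrt K\to\infty$ and $m/K\to0$, then*
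$$\kappa^\star(K,m)=1+(1+o(1))\,\frac{\mathrm{Var}_\pi(u)}{12}\Big(\frac mK\Big)^2 .$$

*(ii) For full rankings, $\varrho<1$ and*
$$\kappa^\star(K,K-1)\longrightarrow\frac1{1-\varrho^2}\ \ge\ 1+\frac{\mathrm{Var}_\pi(r)}{\mathrm{Var}(G)} .$$
*On-policy sampling $\mu=\pi^{\otimes K}$ attains this limit, with $\lambda_+\sim K$ and $\lambda_-\sim(1-\varrho^2)K$.*

For pairs, policy interpolation removes the whole first-order mismatch of on-policy sampling. By part (ii), no sampler lowers the limiting misalignment at all for long full rankings.

We next ask how long a fully ranked list can be. We work in the regime of small $\beta$, which Feng et al. use to derive their practical algorithm. We also treat the *all-pairs loss* $-\sum_{i\succ j}\log\sigma(r_i-r_j)$ of InstructGPT, where $\sigma$ is the sigmoid. Pairwise marginals of Plackett–Luce are Bradley–Terry, so the first-order gradient of this loss is given by the form
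$$\mathcal I_\mu(f)=\mathbb E\sum_{i<j}\sigma'(r_i-r_j)(f_i-f_j)^2 .$$
Alignment again means (1).

**Theorem 4.4 (Critical list length).** *Fix $\pi$ and $\pi_{\rm ref}$, and consider full rankings. Let $c_\star=1$ for the Plackett–Luce loss and $c_\star=2$ for the all-pairs loss. For every $\varepsilon\in(0,1)$ there is $\beta_0>0$ such that, for all $\beta\le\beta_0$ and all $K\ge2$:*

*(i) if $K\,\mathrm{Var}_\pi(r)\le(1-\varepsilon)c_\star$, there is an aligned sampler;*

*(ii) if $K\,\mathrm{Var}_\pi(r)\ge(1+\varepsilon)c_\star$, no sampler is aligned.*

At moderate reward scales, the obstruction can appear as soon as one goes beyond pairs.

**Example 4.5.** Let $r$ take two values that differ by $\log7$, each with $\pi$-probability $1/2$. Then no sampler is aligned for the Plackett–Luce loss on full rankings of three responses.

### 4.2 Statistical Considerations

Feng et al. also emphasize that the value gap has a chi-square limit that does not depend on the model's features. For lists, this property is equivalent to alignment.

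Suppose that the sampler is built at the optimum, so $r^\star=r$. Let $\pi_\theta\propto\pi\exp(\theta^\top\phi/\beta)$, where $\phi:\mathcal Y\to\mathbb R^d$ is bounded and $\Sigma=\mathrm{Cov}_\pi(\phi)$ is nonsingular. Let $\hat\pi$ be the maximum-likelihood policy from $n$ independent ranked lists, and assume $\lambda_->0$.

**Corollary 4.6.** *The limit law of $2\beta n\{J(\pi)-J(\hat\pi)\}$ depends on $\phi$ only through $d$ if and only if $\mu$ is aligned. In that case it is $\chi^2_d/\lambda$. The supremum of $\lambda$ over all depths and all aligned samplers is $(1+o(1))\,m_\star(K)$ as $K\to\infty$.*

Exact alignment therefore limits the information in a list to order $\sqrt K$, whereas an on-policy full ranking carries order $K$.

| Feedback | Sampler | Aligned | Information per list |
|---|---|---|---|
| Pair | T-PILAF | yes | $1/(1+Z^+Z^-)$ |
| Best of $K$ | K-PILAF | yes | $(K-1)/(K-1+Z^+Z^-)$ |
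| Top $m\le(1-\varepsilon)m_\star$ | Lemma A.4 | yes | $\sim m$ |
| Full ranking, large $K$ | On-policy | no | from $\sim(1-\varrho^2)K$ to $\sim K$ |

## 5 Conclusion

Gradient alignment by sampling extends from pairs to choices among any number of responses, and to rankings of depth up to $m_\star(K)$. Deeper rankings cannot be aligned by any sampler.

These limits concern what sampling can achieve for all parameterizations at once, which is the premise of PILAF. They do not exclude samplers tuned to particular features, or losses that reweight pairs within a list. For instance, dividing each term of the all-pairs loss by the frozen factor $\sigma'(r_i-r_j)$ aligns on-policy lists.

Our samplers for $m>1$ come from a fixed-point argument, and we do not claim that they can be decoded efficiently. The limit of $\kappa^\star$ when $m/K$ tends to a value in $(0,1)$ remains open.

## Appendix A: Proof of Main Results

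Section A.1 states five lemmas, whose proofs are deferred to Appendix B. The later sections derive the results of Section 4 from them. Constants $C$ do not depend on $K$, $m$ or the sampler.

### A.1 Building Blocks

Define the pair weights and the pair measure by
$$w_{ij}=\mathbb E\Big[\sum_{k\le m}q_{ki}q_{kj}\,\Big|\,y_1,\dots,y_K\Big],\qquad W=\mathbb E\sum_{i\ne j}w_{ij}\,\delta_{(y_i,y_j)} .$$
The measure $W$ is symmetric and has no mass on the diagonal. Let $D$ be its marginal. Writing each variance as a sum over pairs gives
$$\mathcal I_\mu(f)=\tfrac12\iint(f(a)-f(b))^2\,dW=D(f^2)-W(f\otimes f). \tag{2}$$
For the all-pairs loss, (2) holds with $w_{ij}=u_iu_j/(u_i+u_j)^2$. Put $\ell_K=1+R+\log K$.

**Lemma A.1 (Pair measure).**

*(a) For either loss, $\mu$ is aligned with constant $\lambda$ if and only if $W=\lambda\,\pi\otimes\pi$.*

*(b) If $\kappa=\kappa(\mu)<\infty$, then $\lambda_-\pi\le D\le\lambda_+\pi$ and $\lambda_-\le m$. Moreover, every bounded $f$ with $\pi(f)=0$ satisfies*
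$$\sum_{k\le m}\mathbb E(q_kf)^2\le\sum_{k\le m}\mathbb E\sum_iq_{ki}^2f_i^2+(\kappa-1)\,m\,\pi(f^2). \tag{3}$$

*(c) If the ranking is continued through all $K$ stages, then $\sum_{k\le K}\mathbb E\sum_iq_{ki}^2\le\ell_K$.*

**Lemma A.2 (Pair weights).** *Let $z=(y_3,\dots,y_K)$. Then $w_{12}=u_1u_2\,\Omega(u_1+u_2;z)$ for a function $\Omega(v;z)$ that is smooth in $v>0$ and in the weights of $z$.*

*(a) Let $r$ be fixed, $m=o(K)$ and $\bar u=K^{-1}\sum_{k\ge3}u_k$. For $j=0,1,2$, uniformly in $z$ and in $v\in[2\inf u,2\sup u]$,*
$$\partial_v^j\Omega=\frac{(-1)^j\,(1+O(m/K))}{(K\bar u)^{j+2}}\sum_{k=1}^m\frac{(k+j)!}{k!}. \tag{4}$$

*(b) For full rankings, with $\psi(w)=1-e^{-\tau w}(e^{xw/K}-1)$,*
$$K\,\Omega(v;z)=\iint_{0<x<K\tau}e^{-\tau v}\prod_{k\ge3}\psi(u_k)\,dx\,d\tau. \tag{5}$$

For the all-pairs loss the same factorization holds with $\Omega=v^{-2}$.

The next lemma quantifies the drift. It drives the lower bounds.

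**Lemma A.3 (Drift).** *Fix $\pi$ and $r$. Consider a sequence of samplers with $K\to\infty$, and integers $M\le m$ such that $M=o(K)$ and $\ell_K+(\kappa-1)m=o(M)$. For each bounded $f$ with $\pi(f)=0$,*
$$\sum_{k\le M}\mathbb E(q_kf)^2\ge\big(\pi(uf)^2-o(1)\big)\frac{M^3}{12K^2},\qquad \sum_{k\le M}\mathbb E\sum_iq_{ki}^2f_i^2=\big(\pi(uf^2)+o(1)\big)\frac MK .$$

For the constructions, let $g=(u-1)/\sqrt\zeta$, which has mean $0$ and variance $1$ under $\pi^-$. Let $\mathcal T$ be the convex hull of the values of $t=(g(a)+g(b))/\sqrt K$. Given a normalizing constant $\omega_0>0$, put
$$\omega(t;z)=\Omega\big(2+\sqrt{K\zeta}\,t;\,z\big)/\omega_0,\qquad t\in\mathcal T .$$

**Lemma A.4 (Exact construction).** *Consider a sequence of problems, for either loss, with $\|g\|_\infty\le C$. Suppose there are constants $a_0=1,a_1,a_2$ such that, for $j=0,1,2$,*
$$|\partial_t^j\omega|\le C\quad\text{and}\quad\sup_{t\in\mathcal T}|\partial_t^j\omega-a_j|\to0\ \text{ in probability under }z\sim(\pi^-)^{\otimes(K-2)} .$$
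*Suppose also that $K\to\infty$ or $a_1=a_2=0$. If $a_2-a_1^2<1$, then eventually there is an aligned sampler, and its constant is $\lambda=(1+o(1))K(K-1)\omega_0$.*

**Lemma A.5 (Small $\beta$).** *Fix $\pi$ and $\pi_{\rm ref}$, and consider full rankings with $\beta\to0$ and $K\to\infty$. For the Plackett–Luce loss, let $\omega_0=1/K$ and let $\tau$ have density $e^{-\tau}$. For the all-pairs loss, let $\omega_0=1/4$ and let $\tau$ have density $4\tau e^{-2\tau}$. In both cases $\mathrm{Var}(\tau)=1/c_\star$. The following hold uniformly over lists.*

*(a) For $j=0,1,2$, we have $\partial_v^j\Omega/\omega_0\to(-1)^j\,\mathbb E\tau^j$ uniformly in $v\in[2\inf u,2\sup u]$.*

*(b) With $f=1-1/u$ and $Q=\sum_i(u_i-1)^2$,*
$$\omega_0^{-1}\sum_{i\ne j}w_{ij}f_if_j\ge\big(\mathrm{Var}(\tau)-o(1)\big)Q^2-(1+o(1))\,Q .$$

### A.2 Proof of Theorem 4.1

We have $u\,\pi^-=\pi$ and $u^2\pi^-=Z^+Z^-\pi^+$. Expanding $S_1^2=\sum_iu_i^2+\sum_{i\ne j}u_iu_j$ shows that K-PILAF has density
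$$\frac{S_1^2}{K(K-1+Z^+Z^-)}$$
with respect to $(\pi^-)^{\otimes K}$. Since $w_{ij}=u_iu_j/S_1^2$, it follows that
$$W=\frac{K-1}{K-1+Z^+Z^-}\;\pi\otimes\pi .$$
Lemma A.1(a) gives the first claim.

For the second claim, every list satisfies
$$\sum_{i\ne j}q_{1i}q_{1j}\Big(1+\frac{u_i/u_j}{K-1}\Big)=\sum_{i\ne j}q_{1i}q_{1j}+\sum_iq_{1i}^2=1 .$$
If $W=\lambda\pi\otimes\pi$, taking expectations gives $\lambda\{1+Z^+Z^-/(K-1)\}=1$. ∎

### A.3 Proof of Theorem 4.2

**Existence.** Suppose that (i) fails along a sequence with $K\to\infty$. Pass to a subsequence on which $m/\sqrt K\to c$. Then $\zeta c^2<12$.

Take $\omega_0=m/K^2$. The variable $\bar u$ is bounded away from $0$ and $\infty$, and tends to $1$ in probability under $\pi^-$. By (4), the hypotheses of Lemma A.4 hold with
$$a_1=-c\sqrt\zeta/2,\qquad a_2=c^2\zeta/3 .$$
Since $a_2-a_1^2=\zeta c^2/12<1$, there is eventually an aligned sampler with $\lambda\sim m$. This is a contradiction.

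**Nonexistence.** Suppose that aligned samplers exist along a sequence with $K\to\infty$ and $m\ge(1+\varepsilon)m_\star$. Take $f=1-1/u$, for which
$$\pi(f)=0,\qquad \pi(uf)=\pi(uf^2)=\zeta .$$
Apply Lemma A.3 with $\kappa=1$ and $M=\min\{m,\lfloor K^{3/4}\rfloor\}$. Together with (3) and Lemma A.1(c), it gives $M^3/K^2\le C\log K$. Hence $M=m$ for large $K$. Now (3) and both estimates of Lemma A.3 give
$$(\zeta^2-o(1))\,\frac{m^3}{12K^2}\le(\zeta+o(1))\,\frac mK .$$
Thus $m\le(1+o(1))m_\star$, a contradiction. ∎

**Remark A.6 (Atoms).** Suppose that $\pi$ has atoms and lists still consist of distinct responses. The proof of Lemma A.1(a) shows that alignment forces $W=\lambda\pi\otimes\pi$ off the diagonal. For centered $f$ this gives $W(f\otimes f)=-\lambda\sum_y\pi(\{y\})^2f(y)^2\le0$, which is (3) with $\kappa=1$. So Theorem 4.2(ii) also holds on countable response spaces.

### A.4 Proof of Theorem 4.3

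**Part (i), upper bound.** Let $\alpha=m/K$, $\gamma=\alpha^2/12$ and $\tilde u=u-\pi(u)$. For $s\in[0,\alpha]$ define the probability measure
$$\nu_s\propto\pi^-\exp(su-\gamma\tilde u^2/2).$$
Let $\bar\Omega_s(v)$ be the mean of $\Omega(v;z)$ under $z\sim\nu_s^{\otimes(K-2)}$. Since $\bar u\to1$ in probability uniformly in $s$, formula (4) gives
$$(\log\bar\Omega_s)'=-(1+o(1))\,\alpha/2,\qquad(\log\bar\Omega_s)''=(1+o(1))\,\gamma,$$
uniformly in $s$ and $v$. By the intermediate value theorem, some $s\in[0,\alpha]$ satisfies $s+(\log\bar\Omega_s)'(2\pi(u))=0$.

Take $\mu=\nu_s^{\otimes K}$. By Taylor expansion at $2\pi(u)$, the density of $W$ with respect to $\pi\otimes\pi$ is proportional to
$$\exp\Big\{\tfrac\gamma2(\tilde u(a)+\tilde u(b))^2-\tfrac\gamma2\tilde u(a)^2-\tfrac\gamma2\tilde u(b)^2+o(\gamma)\Big\}=1+\gamma\,\tilde u(a)\tilde u(b)+o(\gamma).$$
By (2), $\mathcal I_\mu(f)$ is proportional to $(1+o(\gamma))\mathrm{Var}_\pi(f)-\gamma\,\mathrm{Cov}_\pi(f,u)^2$, uniformly in $f$. Hence $\kappa(\mu)\le1+(1+o(1))\gamma\,\mathrm{Var}_\pi(u)$.

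**Part (i), lower bound.** By the upper bound, it suffices to consider samplers with $\kappa\to1$. Lemma A.3 then applies with $M=m$ and $f=\tilde u$. Inequality (3) becomes
$$(1-o(1))\,\gamma m\,\mathrm{Var}_\pi(u)^2\le O(m/K)+(\kappa-1)\,m\,\mathrm{Var}_\pi(u).$$
Since $1/K=o(\gamma)$, the claim follows.

**Part (ii), lower bound.** Given the list, take independent clocks $T_i\sim\mathrm{Exp}(u_i)$. Their order is the Plackett–Luce ranking. Given the list and the past, the index $I_k$ has law $q_k$ and is independent of the time $T_{I_k}$. So for any bounded function $h$,
$$\mathcal I_\mu(f)\le\mathbb E\sum_{k\le K}\big(f_{I_k}-h(T_{I_k})\big)^2=\mathbb E\sum_iH(y_i), \tag{6}$$
where $H(y)=\mathbb E(f(y)-h(T))^2$ with $T\sim\mathrm{Exp}(u(y))$.

Each index is picked exactly once, so $\sum_{k\le K}q_{ki}$ has conditional mean $1$ given the list. Also $D(H)=\mathbb E\sum_{k\le K}\sum_iq_{ki}(1-q_{ki})H_i$. By Lemma A.1(b) and (c), if $\kappa<\infty$ then every bounded $H\ge0$ satisfies
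$$\mathbb E\sum_iH_i\le D(H)+\ell_K\|H\|_\infty\le\lambda_+\pi(H)+\ell_K\|H\|_\infty. \tag{7}$$
Taking $H\equiv1$ gives $\lambda_+\ge K-\ell_K$.

Now let $Y\sim\pi$, $T\mid Y\sim\mathrm{Exp}(u(Y))$ and $h(T)=\mathbb E[f(Y)\mid T]$. Up to a constant, $-\log T$ equals $r(Y)+G$. From (6) and (7),
$$\frac{\mathrm{Var}_\pi(f)}{\kappa(\mu)}\le\mathbb E\,\mathrm{Var}(f(Y)\mid T)+\frac{4\|f\|_\infty^2\,\ell_K}{K-\ell_K}.$$
This holds for every sampler. Letting $K\to\infty$ and then optimizing over $f$ gives $\liminf\kappa^\star\ge1/(1-\varrho^2)$.

Predicting $r(Y)$ linearly from $r(Y)+G$ shows that $1-\varrho^2\le\mathrm{Var}(G)/(\mathrm{Var}_\pi(r)+\mathrm{Var}(G))$. This is the stated inequality.

**Part (ii), on-policy sampling.** Let $\mu=\pi^{\otimes K}$. Taking $h\equiv\pi(f)$ in (6) gives $\lambda_+\le K$.

Let $p(\tau)=\pi(ue^{-\tau u})$ be the density of $T$, and put
$$\Omega_\infty(v)=\int_0^\infty\frac{e^{-\tau v}}{p(\tau)}\,d\tau=\iint e^{-\tau v-xp(\tau)}\,dx\,d\tau .$$
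If $u_0$ is the essential infimum of $u$, then $p(\tau)\ge C^{-1}e^{-3u_0\tau/2}$. So $\Omega_\infty$ is finite, positive and continuous on $[2u_0,2\sup u]$.

Two conditionally independent copies of $Y$ given $T$ have density $u(a)u(b)\,\Omega_\infty(u(a)+u(b))$ with respect to $\pi\otimes\pi$. This density is bounded below, so $\varrho<1$.

Averaging (5) over $z$ replaces the product by $\pi(\psi(u))^{K-2}$, which tends to $e^{-xp(\tau)}$ locally uniformly. By Dini's theorem, the double integral for $\Omega_\infty$ is approximated on compact sets uniformly in $v$. Therefore $K\,\mathbb E_z\Omega\ge(1-o(1))\Omega_\infty$ uniformly. By (2),
$$\mathcal I_\mu(f)\ge(1-o(1))\,K\,\mathbb E\,\mathrm{Var}(f(Y)\mid T)$$
uniformly in $f$. Hence $\lambda_-\ge(1-o(1))(1-\varrho^2)K$. Together with the lower bound, this proves all the claims. ∎

### A.5 Proof of Theorem 4.4 and Example 4.5

As $\beta\to0$, we have $\|u-1\|_\infty=O(\beta)$. For independent $a,b\sim\pi$,
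$$\zeta=\mathbb E\cosh(r(a)-r(b))-1\sim\mathrm{Var}_\pi(r),$$
and $\mathrm{Var}_\pi(r)$ is a positive constant times $\beta^2$. So $g$ stays bounded. It suffices to argue along sequences with $\beta\to0$.

**Existence.** Pass to a subsequence on which $K\zeta\to c<c_\star$ and $K$ is either constant or tends to infinity.

If $K$ is constant, let $\omega_0$ be the value of $\Omega$ when all weights equal $1$. By smoothness, Lemma A.4 applies with $a_1=a_2=0$.

If $K\to\infty$, Lemma A.5(a) gives $a_j=(-\sqrt c)^j\,\mathbb E\tau^j$. Then $a_2-a_1^2=c/c_\star<1$, and Lemma A.4 applies again.

**Nonexistence.** Here $K\to\infty$. Suppose that $W=\lambda\pi\otimes\pi$. Then the left side of Lemma A.5(b) has mean zero, and Jensen's inequality gives $\mathbb EQ\le c_\star+o(1)$.

By Lemma A.5(a), $w_{ij}=(1+o(1))\omega_0$ uniformly. Computing the mean of $(u-1)^2$ under $D/\lambda=\pi$ therefore gives
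$$\mathbb EQ\sim K\,\pi\big((u-1)^2\big)\sim K\zeta .$$
Thus $K\,\mathrm{Var}_\pi(r)\le c_\star+o(1)$, a contradiction. ∎

**Example 4.5.** For $K=3$ and $m=2$,
$$w_{12}=u_1u_2\Big\{\frac1{S_1^2}+\frac{u_3}{S_1(u_1+u_2)^2}\Big\}.$$
Let $f=\pm1$ on the two reward levels. For weights proportional to $(7,7,1)$ and to $(7,1,1)$, the sum $\sum_{i<j}w_{ij}f_if_j$ equals, respectively,
$$\tfrac{49}{225}+\tfrac1{60}-2\big(\tfrac7{225}+\tfrac{49}{960}\big)>0.07,\qquad \tfrac1{81}+\tfrac7{36}-2\big(\tfrac7{81}+\tfrac7{576}\big)>0.009 .$$
The sum is also positive when all three weights are equal. So $W(f\otimes f)>0$ for every sampler, whereas alignment requires it to vanish. ∎

### A.6 Proof of Corollary 4.6

The log-likelihood is concave, has bounded derivatives of orders one to three, and has nonsingular Fisher information $\mathbf I=\mathcal I_\mu(\phi,\phi^\top)$. Standard maximum-likelihood theory gives $\sqrt n\,\hat\theta\Rightarrow\mathcal N(0,\mathbf I^{-1})$. Also
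$$J(\pi)-J(\pi_\theta)=\beta D_{\rm KL}(\pi_\theta\|\pi)=\theta^\top\Sigma\theta/(2\beta)+O(\|\theta\|^3).$$
If $\mu$ is aligned, then $\mathbf I=\lambda\Sigma$ and the limit is $\chi^2_d/\lambda$.

Conversely, for $d=1$ the limit is $\chi^2_1\,\mathrm{Var}_\pi(\phi)/\mathcal I_\mu(\phi)$. If it does not depend on $\phi$, then (1) holds for all $f$ of positive variance, and hence for all bounded $f$ by continuity.

The last claim follows from Theorem 4.2 and the bound $\lambda\le m$. ∎

## Appendix B: Proof of Auxiliary Results

### B.1 Proof of Lemma 2.1

The first identity is Lemma B.2 of Feng et al. (2025). It follows by differentiating $J=\mathbb E_{\pi_\theta}[r^\star-r_\theta]$, using $\nabla\log\pi_\theta=\phi/\beta$ and $\pi(\phi)=0$.

For the second identity, let $V_f=\sum_{k\le m}(f_{I_k}-q_kf)$. Let $\Phi(s)$ be the mean of $V_\phi$ when the ranking is drawn under $r+s\delta$. Then $\nabla\mathcal L=-\Phi(1)$ and $\Phi(0)=0$. By orthogonality of martingale increments,
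$$\Phi'(0)=\mathbb E[V_\phi V_\delta]=\mathcal I_\mu(\phi,\delta).$$
The first two $s$-derivatives of the log-likelihood are bounded by $2m\|\delta\|_\infty$ and $m\|\delta\|_\infty^2$. So $\|\Phi''\|\le10m^3\|\phi\|_\infty\|\delta\|_\infty^2$, and Taylor's theorem finishes the proof. ∎

### B.2 Proof of Lemma A.1

(a) Sufficiency follows from (2). For necessity, polarize (1) and apply it to the indicators of disjoint sets $A,A'$. This gives $W(A\times A')=\lambda\pi(A)\pi(A')$. Such rectangles determine a finite measure off the diagonal, and neither measure charges the diagonal.

(b) Take a refining sequence of finite partitions that separates points, and fix a measurable set $A$. By (2) and monotone convergence, the sums over cells $P$ satisfy
$$\sum_P\mathcal I_\mu(\mathbb 1_{A\cap P})\to D(A),\qquad\sum_P\mathrm{Var}_\pi(\mathbb 1_{A\cap P})\to\pi(A).$$
Hence $\lambda_-\pi\le D\le\lambda_+\pi$. Each stage adds at most $1$ to the mass of $D$, so $\lambda_-\le m$.

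For centered $f$, (2) now gives
$$W(f\otimes f)\le(\lambda_+-\lambda_-)\,\pi(f^2)\le(\kappa-1)\,m\,\pi(f^2).$$
This is (3), because $W(f\otimes f)=\sum_{k\le m}\mathbb E[(q_kf)^2-\sum_iq_{ki}^2f_i^2]$.

(c) We have $\mathbb E\sum_iq_{ki}^2=\mathbb E\,q_{k,I_k}$. For $k<K$,
$$q_{k,I_k}\le-\log(1-q_{k,I_k})=\log(S_k/S_{k+1}).$$
These terms sum to at most $\log K+R$, and the last stage contributes $1$. ∎

### B.3 Proof of Lemma A.2

Rank $z$ alone, and let $S'_k$ be its remaining weight before stage $k$, with $S'_{K-1}=0$. Now add two responses of total weight $v$. The probability of any given sequence of $k-1$ picks from $z$ is multiplied by $\prod_{l<k}S'_l/(S'_l+v)$. Hence the factorization holds with
$$\Omega(v;z)=\mathbb E\sum_{k=1}^m\frac1{(S'_k+v)^2}\prod_{l<k}\frac{S'_l}{S'_l+v}.$$

(a) The $k$th summand equals $(K\bar u)^{-2}(1+O(m/K))$. As a function of $v$, it is a constant times a product of $k+1$ factors $(S+v)^{-1}$, each equal to $(K\bar u)^{-1}(1+O(m/K))$. Differentiating once or twice multiplies it by $-(k+1)/(K\bar u)$ or by $(k+1)(k+2)/(K\bar u)^2$, with the same relative error.

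(b) Use the clocks of Section A.4, and let $S(s)$ be the total weight of the clocks that have not rung by time $s$. Stage $k$ has mean duration $1/S_k$, so
$$w_{12}=u_1u_2\int_0^\infty\mathbb E\Big[\frac{\mathbb 1\{T_1,T_2>s\}}{S(s)}\Big]ds .$$
Write $1/S(s)=\int_s^\infty e^{-(\tau-s)S(s)}d\tau$ and use independence of the clocks. Indices $1$ and $2$ contribute $e^{-\tau v}$. Each other index contributes $1-e^{-su_k}+e^{-\tau u_k}$. Substituting $s=\tau-x/K$ gives (5). ∎

### B.4 Proof of Lemma A.3

Let $h$ be bounded with $\pi(h)=0$. By (3) and Lemma A.1(c), $\sum_{k\le M}\mathbb E(q_kh)^2=o(M)$. For $k\le M$ we also have $|q_kh-q_1h|\le C\|h\|_\infty M/K$. So $\mathbb E(q_1h)^2\to0$, and for every bounded $h$,
$$\max_{k\le M}|q_kh-\pi(h)|\to0\quad\text{in probability}. \tag{8}$$
Since $q_k(1/u)=(K-k+1)/S_k$, this shows that $S_k/K\to1$ in probability, uniformly in $k\le M$.

Put
$$X_k=S_k\,q_kf=X_1-\sum_{l<k}u_{I_l}f_{I_l}.$$
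The $l$th summand is bounded and has conditional mean $q_l(uf)$. By (8) and Doob's maximal inequality,
$$X_k=X_1-(k-1)\,\pi(uf)+o_P(M)\quad\text{uniformly in }k\le M .$$
Whatever the value of $X_1$,
$$\sum_{k\le M}\big(X_1-(k-1)\pi(uf)\big)^2\ge\pi(uf)^2\,\frac{M^3-M}{12}.$$
The triangle inequality in $\ell^2$ gives $K^2M^{-3}\sum_{k\le M}(q_kf)^2\ge\pi(uf)^2/12-o_P(1)$. The left side is nonnegative, so the bound passes to expectations.

Finally, $K\sum_iq_{ki}^2f_i^2=(K/S_k)\,q_k(uf^2)$ is bounded for $k\le M$. By (8) it tends to $\pi(uf^2)$ in probability, uniformly in $k$. This gives the second estimate. ∎

### B.5 Proof of Lemma A.4

In this proof, expectations are under independent draws from $\pi^-$. We construct a symmetric function $P\ge0$ on $\mathcal Y^K$ with $\mathbb EP\to1$ such that
$$\mathbb E_z\big[P(a,b,z)\,\omega(t;z)\big]=1\quad\text{for all }a,b,\qquad t=\frac{g(a)+g(b)}{\sqrt K}. \tag{9}$$
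Since $u\,\pi^-=\pi$, the sampler with density $P/\mathbb EP$ then has
$$W=\frac{K(K-1)\,\omega_0}{\mathbb EP}\;\pi\otimes\pi,$$
which proves the lemma.

**Step 1: An approximate solution.** Put $\Lambda=a_2-a_1^2<1$. For small $\eta>0$, there is a law with mean $-a_1$ and variance $1-\Lambda$ of the form $\eta\,\mathcal N(0,1)+(1-\eta)\nu$, where $\nu$ has a smooth compactly supported density. Let $F$ be the density of this law relative to $\mathcal N(0,1)$. Then $F\ge\eta$, and $F-\eta$ is smooth with compact support. For a standard normal $N$, Gaussian integration by parts gives
$$\mathbb EF(N)=1,\qquad\mathbb EF'(N)=-a_1,\qquad\mathbb EF''(N)=2a_1^2-a_2 .$$
If $a_1=a_2=0$, take $F\equiv1$ and $\eta=1$ instead.

Let $N_z=K^{-1/2}\sum_{k\ge3}g_k$ and $\Gamma(t)=\mathbb E_z[F(t+N_z)\,\omega(t;z)]$. When $K\to\infty$, the interval $\mathcal T$ shrinks to $0$, and $N_z\Rightarrow N$ by the central limit theorem. In both cases of the lemma, uniformly on $\mathcal T$,
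$$\Gamma\to1,\qquad\Gamma'\to\mathbb EF'(N)+a_1=0,\qquad\Gamma''\to\mathbb EF''(N)+2a_1\mathbb EF'(N)+a_2=0. \tag{10}$$

**Step 2: A norm for the residual.** For a function $X(a,b;z)$, let $\Delta_1X=X(a,b;z)-X(a',b;z)$, and define $\Delta_2$ likewise in $b$. Put
$$\|X\|_{(p)}=\sup\|X\|_{L^p}+\sqrt K\sup\|\Delta_1X\|_{L^p}+\sqrt K\sup\|\Delta_2X\|_{L^p}+K\sup\|\Delta_1\Delta_2X\|_{L^p}.$$
The $L^p$ norms are in $z$, and the suprema are over $a,a',b,b'$. For functions that do not depend on $z$ we write $\|X\|$. The bounded symmetric measurable kernels $h(a,b)$ form a Banach space under this norm.

The product rule for differences and Hölder's inequality give
$$\|XX'\|_{(p)}\le\|X\|_{(p_1)}\|X'\|_{(p_2)}\quad\Big(\tfrac1p=\tfrac1{p_1}+\tfrac1{p_2}\Big),\qquad\|\mathbb E_zX\|\le\|X\|_{(1)}. \tag{11}$$
The interval $\mathcal T$ has length $O(K^{-1/2})$. So if $X$ depends on $(a,b)$ only through $t$, then
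$$\|X\|_{(p)}\le C\max_{j\le2}\sup_{t\in\mathcal T}\|\partial_t^jX\|_{L^p}.$$
Let $\bar\omega=\mathbb E_z\omega$. The hypotheses and (10) therefore give
$$\|1-\Gamma\|\to0,\qquad\|\omega-\bar\omega\|_{(2)}\to0,\qquad\|\omega\|_{(\infty)}\le C,\qquad\|1/\bar\omega\|\le C. \tag{12}$$

**Step 3: Lifting a kernel to lists.** Write the Hoeffding decomposition of a symmetric kernel as
$$h(a,b)=h_0+h_1(a)+h_1(b)+h_2(a,b),$$
where $h_1$ and $h_2$ have mean zero in each argument. They are averages of $\Delta_1h$ and of $\Delta_1\Delta_2h$, respectively. So $|h_1|\le\|h\|/\sqrt K$ and $|h_2|\le\|h\|/K$. Define
$$U_h=h_0+\sum_ih_1(y_i)+\sum_{i<j}h_2(y_i,y_j).$$
With $(y_1,y_2)=(a,b)$, this reads
$$U_h=h(a,b)+\sum_{k\ge3}\big\{h_1(y_k)+h_2(a,y_k)+h_2(b,y_k)\big\}+\sum_{3\le k<l}h_2(y_k,y_l).$$
The terms of the two sums are centered and mutually orthogonal. Hence $\|U_h\|_{L^2}\le C\|h\|$ and $\|\Delta_iU_h\|_{L^2}\le C\|h\|/\sqrt K$. Also $\Delta_1\Delta_2U_h=\Delta_1\Delta_2h$. In summary,
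$$\mathbb E_zU_h=h,\qquad\|U_h\|_{(2)}\le C\|h\|. \tag{13}$$

**Step 4: Exact correction.** Set
$$P=F\Big(K^{-1/2}\sum_ig_i\Big)+U_h+\frac{U_h^2}{4\eta}.$$
This is nonnegative for every $h$, since $F\ge\eta$ and $U+U^2/(4\eta)\ge-\eta$. By (13), equation (9) is equivalent to $h=\Psi(h)$, where
$$\Psi(h)=\frac1{\bar\omega}\Big\{1-\Gamma-\mathbb E_z\big[U_h(\omega-\bar\omega)\big]-\frac1{4\eta}\,\mathbb E_z\big[U_h^2\,\omega\big]\Big\}.$$
We have $U_h^2-U_{h'}^2=U_{h+h'}U_{h-h'}$. So (11)–(13) give $\|\Psi(0)\|\to0$ and
$$\|\Psi(h)-\Psi(h')\|\le\big(o(1)+C\|h\|+C\|h'\|\big)\,\|h-h'\|.$$
Eventually $\Psi$ is a $\frac12$-contraction of the closed ball of radius $2\|\Psi(0)\|$ into itself. Its fixed point solves (9) and satisfies $\|h\|\to0$. By (13), $\mathbb EP\to1$. ∎

### B.6 Proof of Lemma A.5

We treat the Plackett–Luce loss first. All weights tend to $1$ uniformly, so we may assume that they lie in $[0.9,1.1]$. It suffices to consider an arbitrary sequence of lists and of values $v$.

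(a) We have $\psi(w)\le\exp(-xwe^{-\tau w}/K)$. So any product of between $K-3$ and $K$ of the factors $\psi(u_k)$ is at most $\exp(-\frac14xe^{-1.1\tau})$. Such a product tends to $\exp(-xe^{-\tau})$ locally uniformly.

The function $\tau^je^{-1.8\tau}\exp(-\frac14xe^{-1.1\tau})$ is integrable, so dominated convergence applies to (5) and its $v$-derivatives. The limiting measure is
$$d\mathsf M=e^{-2\tau}\exp(-xe^{-\tau})\,dx\,d\tau .$$
Its $\tau$-marginal has density $e^{-\tau}$, which proves (a).

(b) Let $d_i=u_i-1$, $\xi(w)=e^{-\tau w}/\psi(w)$ and $d\Pi=\prod_{k=1}^K\psi(u_k)\,dx\,d\tau$ on $0<x<K\tau$. Since $u_if_i=d_i$, formula (5) gives
$$\omega_0^{-1}\sum_{i\ne j}w_{ij}f_if_j=\int\Big(\sum_id_i\,\xi(u_i)\Big)^2d\Pi-\sum_id_i^2\int\xi(u_i)^2\,d\Pi. \tag{14}$$

To bound the second term, put $s=\tau-x/K$. For $w,w'\in[0.9,1.1]$,
$$\psi(w')^2\le2\big(\tfrac{11}9\big)^2(1-e^{-sw})^2+2e^{-2\tau w'}\le3\psi(w).$$
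Thus two other factors of $\Pi$ absorb the extra factor $1/\psi(u_i)$, and the domination in (a) still applies. Hence $\int\xi(u_i)^2d\Pi\to1$ uniformly in $i$, and the second term of (14) is $(1+o(1))Q$.

To bound the first term, restrict the integral to a compact set $\mathcal C\subset(0,\infty)^2$. On $\mathcal C$ we have, uniformly, $\xi(1)^2d\Pi=(1+o(1))\,d\mathsf M$ and $(\log\xi)'=-\tau+O(1/K)$. Therefore
$$\sum_id_i\,\xi(u_i)=\xi(1)\Big\{\sum_id_i-Q\,(\tau+o(1))\Big\}.$$
By the triangle inequality in $L^2(\mathsf M)$, the first term of (14) is at least
$$Q^2\Big\{\min_{c\in\mathbb R}\int_{\mathcal C}(\tau-c)^2\,d\mathsf M-o(1)\Big\}.$$
As $\mathcal C$ exhausts the quadrant, the minimum tends to $\mathrm{Var}(\tau)$. This proves (b).

For the all-pairs loss, $\Omega/\omega_0=4v^{-2}=\int_0^\infty4\tau e^{-\tau v}d\tau$, which gives (a). Identity (14) holds with $\xi(w)=e^{-\tau w}$ and $d\Pi=4\tau\,d\tau$, and $\int\xi(u_i)^2d\Pi=u_i^{-2}\to1$. The bound on the first term is unchanged, with $d\mathsf M=4\tau e^{-2\tau}d\tau$. ∎
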